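# Equicontinuity of Solution Mappings of Parametric Generalized Quasi Vector Equilibrium Problems with Biaffine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the continuity theorem of Kimura and Yao can be improved when the constraint mapping is affine in the parameter as well as in the decision variable, and the parameter set is open and convex. In finite dimensions their semicontinuity assumptions on the constraints become superfluous. On the Hilbert cube they do not. Our main result concerns a modulus of continuity common to all such problems with a given margin of strict solvability. On a projectively invariant class of $d$-dimensional convex bodies, such a modulus exists if and only if the cones over the bodies stay uniformly away from having the circular cone as a retract. It can then be taken linear. A centrally symmetric semialgebraic body admits such a modulus if and only if it is a polytope, whereas some strictly convex planar bodies with $C^1$ boundary admit one.

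*Mathematics Subject Classification*: 49J40, 49K40, 90C31, 52A20.

*Key words and phrases*: Quasi vector equilibrium problem, Solution mapping, Affine set-valued mapping, Modulus of continuity, Retract of a cone.

## 1. Introduction

Let $X\subset\mathbb R^d$ be a convex body, i.e., a compact convex set with nonempty interior. Let $\mathbb P$ be a nonempty bounded open convex subset of a Euclidean space and $Z$ a real topological vector space. Suppose that $C:\mathbb P\times X\to2^Z$ takes solid convex cones other than $Z$ as values, and that $F:\mathbb P\times X\times X\to2^Z$ and $K:\mathbb P\times X\to2^X$ have nonempty values. Put
$$\mathcal F(p)=\{x\in X:x\in K(p,x)\}.$$
The parametric generalized quasi vector equilibrium problem (PGQVEP) has the solution mapping
$$\Omega(p)=\{x\in\mathcal F(p):F(p,x,y)\not\subset-\operatorname{int}C(p,x)\text{ for all }y\in K(p,x)\}.$$

Kimura and Yao [8, Theorems 5.1 and 6.1] study continuity of $\Omega$ when $K(p,\cdot)$ is affine. They assume that $K$ is upper semicontinuous (u.s.c.) and that $\mathcal F$ is lower semicontinuous (l.s.c.). The constraint in their examples is a combination of two intervals with coefficients affine in each of $p$ and $x$. This suggests considering mappings $K$ that are affine in both variables separately. We call them *biaffine*.

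In Section 3 we show that both assumptions can be dropped for biaffine $K$, and that finite dimension is essential for this. We then ask whether continuity can be improved to an estimate independent of $K$. The answer involves a projective invariant $\gamma(X)\in[0,1]$, which measures how nearly the circular cone is a retract of the cone over $X$. For biaffine $K$ we prove the following.

- If $\gamma(X)\le r<1$, then $\mathcal F$ satisfies a Lipschitz estimate whose constant depends only on $d$ and $r$. Under the remaining assumptions of [8], the same holds for $\Omega$, with a factor measuring strict solvability (Theorems 4.1 and 4.2).
- If $\gamma(X)>r\ge0.9$, then on some projective image of $X$ the solution can move by a tenth of the diameter under a relative parameter change of at most $3\sqrt{1-r}$ (Theorem 5.1).
- If $X$ is centrally symmetric, is not a polytope, and is semialgebraic or has $C^3$ boundary, then there is no common modulus on $X$ itself (Theorem 5.2).

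For other semicontinuity results, see, e.g., [1]. When $X$ is a simplex, $\mathcal F(p)$ is the set of stationary distributions of a controlled Markov chain. In that setting, estimates without a condition number go back to O'Cinneide [11]; see also [13, 15]. Our Proposition 4.2 on polytopes is a direct adaptation of this theory. Beyond that setting, the perturbation bounds known to us involve a contraction constant or condition number of the given mapping; see, e.g., [9, 14].

Our criterion is reminiscent of a theorem of Lyubich [10]: the unimodular eigenvalues of all linear contractions of a finite-dimensional normed space are roots of unity exactly when the space has no 1-complemented Euclidean plane. For retracts of cones and factorization through Lorentz cones, see [2].

## 2. Preliminaries

We identify $X$ with $X\times\{1\}\subset\mathbb E=\mathbb R^{d+1}$. Let $\Gamma=\Gamma_X$ be the cone generated by $X$, and let $u$ be the last coordinate. Affine functions on $X$ are elements of $\mathbb E^*$, and the nonnegative ones form the dual cone $\Gamma^*$.

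A cone is *regular* if it is closed, convex, pointed and solid. A linear map is *positive* if it maps the given cone into the given cone. We write $x\le y$ if $y-x\in\Gamma$, and $A\le B$ if $B-A$ is positive.

The affine self-maps of $X$ form the compact convex semigroup $\mathcal S=\{A\ge0:uA=u\}$. Its elements have spectral radius $1$. For $A\in\mathcal S$ and $\lambda>0$, put
$$R_\lambda(A)=\lambda\big((1+\lambda)I-A\big)^{-1}=\sum_{j\ge0}\frac{\lambda A^j}{(1+\lambda)^{j+1}}\in\mathcal S.$$
Then
$$(I-A)R_\lambda(A)=\lambda\big(I-R_\lambda(A)\big).\tag{1}$$
Hence every cluster point $\bar A$ of $R_\lambda(A)$ as $\lambda\to0$ satisfies $A\bar A=\bar AA=\bar A$.

For $x\in\operatorname{int}\Gamma$, let $\|z\|_x=\min\{t\ge0:-tx\le z\le tx\}$. In the associated operator norm, $\pm\Theta\le B$ implies $\|\Theta\|_x\le\|B\|_x=\|Bx\|_x$.

**Definition 2.1.** (Biaffine mapping). We call $K$ *biaffine* if its values are nonempty, compact and convex, and it preserves Minkowski convex combinations in each variable separately.

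**Proposition 2.1.** *Let $K$ be biaffine and $g\in\mathbb E^*$. Then:*

(i) *$K$ is continuous in the Hausdorff metric, and $(T_pg)(x)=\max_{K(p,x)}g$ is affine in $x$;*

(ii) *the sets $K^g(p,x)$ of maximizers of $g$ on $K(p,x)$ form a biaffine mapping;*

(iii) *there are $S_p\in\mathcal S$, affine in $p$, with $S_px\in K^g(p,x)$;*

(iv) *$\mathcal F$ has closed graph and nonempty convex values.*

*Proof.* The support functions of $K(p,x)$ in unit directions are uniformly bounded biaffine functions of $(p,x)$, so they are uniformly Lipschitz. This gives (i). Taking maximizers commutes with Minkowski combinations, which gives (ii). Maximizing the coordinates successively gives (iii). Closedness and convexity in (iv) are immediate, and $\bar S_pX\subset\mathcal F(p)$. ∎

**Definition 2.2.** (Admissible problem, margin). Let $\mathfrak A$ and $\mathfrak A'$ be the sets of $(p,x,y)$ such that $F(p,x,y)\not\subset-\operatorname{int}C(p,x)$ and $F(p,x,y)\not\subset-\operatorname{cl}C(p,x)$, respectively. We call PGQVEP *admissible* if $K$ is biaffine and the following conditions hold:

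(A1) for each $p$ there is $\bar x\in\mathcal F(p)$ with $\{(p,\bar x)\}\times K(p,\bar x)\subset\mathfrak A'$;

(A2) $\mathfrak A$ is convex, and $(1-\theta)\mathfrak A+\theta\mathfrak A'\subset\mathfrak A'$ for $0<\theta<1$;

(A3) $\mathfrak A$ is closed and $\mathfrak A'$ is open in $\mathbb P\times X\times X$.

The problem has *margin* $\sigma\in(0,1]$ at $p$ if, for some $\bar x\in\mathcal F(p)$,
$$(1-\sigma)(p,\bar x,y)+\sigma(\mathbb P\times X\times X)\subset\mathfrak A\quad\text{for all }y\in K(p,\bar x).$$

**Remark 1.** Conditions (A1)–(A3) are conditions (i) and (vii)–(ix) of [8, Theorem 6.1]. By compactness, an admissible problem has a positive margin at every $p$. If $Z=\mathbb R$, $C\equiv\mathbb R_+$ and $F\equiv\{1\}$, then every biaffine $K$ gives an admissible problem with margin $1$ and $\Omega=\mathcal F$. Thus our lower bounds for $\mathcal F$ are lower bounds for PGQVEP.

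Let $\|\cdot\|_X$ be the norm with unit ball $X-X$, in which $X$ has diameter $1$. Let $\operatorname{dist}_X$ be the associated distance, and put
$$\delta(p,q)=|q-p|/\operatorname{dist}(p,\operatorname{bd}\mathbb P).$$

**Definition 2.3.** (Moduli of a body). For $0<t<1$, let
$$\omega_X(t)=\sup\operatorname{dist}_X(x,\mathcal F(q)),$$
$$\omega_X^*(t)=\sup\min\{\theta\in[0,1]:\mathcal F(q)\cap((1-\theta)x+\theta X)\ne\emptyset\}.$$
Both suprema are over all $\mathbb P$, all biaffine $K$, all $p,q$ with $\delta(p,q)\le t$, and all $x\in\mathcal F(p)$. Clearly $\omega_X\le\omega_X^*\le1$.

**Definition 2.4.** (The invariant $\gamma$). Let $\Lambda=\{(a,\zeta)\in\mathbb R\times\mathbb C:|\zeta|\le a\}$ and $D_r(a,\zeta)=(a,r\zeta)$. For a regular cone $\Gamma$, let $\gamma(\Gamma)$ be the supremum of those $r\in[0,1]$ for which there are positive maps
$$\iota:\Lambda\to\Gamma,\qquad\chi:\Gamma\to\Lambda,\qquad\chi\iota=D_r.$$
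Put $\gamma(X)=\gamma(\Gamma_X)$. A *projective image* of $X$ is a body $\{z\in\Gamma_X:u'(z)=1\}$ with $u'\in\operatorname{int}\Gamma_X^*$. It has the same value of $\gamma$.

**Proposition 2.2.**

(i) *Let $0<r'<r\le1$. If $\iota,\chi$ are positive and $\chi\iota$ is sufficiently close to $D_r$, depending only on $r$ and $r'$, then $\gamma(\Gamma)\ge r'$.*

(ii) *If regular cones $\Gamma_n$ converge in the Kuratowski sense to a regular cone $\Gamma_\infty$, then $\gamma(\Gamma_\infty)\le\liminf\gamma(\Gamma_n)$.*

*Proof.* First we prove (i). The map $J=D_{r'}(\chi\iota)^{-1}$ is close to $D_{r'/r}$, which sends $\Lambda\setminus\{0\}$ into $\operatorname{int}\Lambda$. So $J$ is positive, and we replace $\chi$ by $J\chi$.

For (ii), take a factorization of $D_r$ through $\Gamma_\infty$. Add small rank-one maps to $\iota$ and $\chi$ so that they send nonzero elements of the cones to interior points. The new maps are positive for $\Gamma_n$ when $n$ is large, and (i) applies. ∎

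**Lemma 2.1.** ([12]). *For a regular cone $\Gamma$, the maps $e^{\tau V}$ are positive for all $\tau\ge0$ if and only if $g(Vx)\ge0$ whenever $x\in\Gamma$, $g\in\Gamma^*$ and $g(x)=0$.*

**Proposition 2.3.** *Let $\Gamma$ be a regular cone and $V$ a linear map. Assume the following conditions:*

(i) *$\gamma(\Gamma)<1$;*

(ii) *$e^{\tau V}$ is positive for all real $\tau$;*

(iii) *every eigenvalue of $V$ has real part zero.*

*Then $V=0$.*

*Proof.* Let $\mathfrak g$ be the set of linear maps satisfying (ii). By Lemma 2.1, it is the linear space of all $W$ such that $g(Wx)=0$ for every pair $(x,g)$ as in that lemma.

We first show that $W\in\mathfrak g$ implies $W^2\in\mathfrak g$. For such a pair, $g(e^{\tau W}x)$ is nonnegative and vanishes at $\tau=0$. So $g(W^2x)\ge0$. Suppose that it is positive, and normalize it to be $2$.

Use coordinates in which $\Lambda=\{(a,b,c):a,c\ge0,\ b^2\le ac\}$. Fix $y\in\operatorname{int}\Gamma$ and $w\in\operatorname{int}\Gamma^*$. For $s>0$ define
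$$\iota_s(a,b,c)=a(x+s^{5/2}y)+bsWx+\tfrac12cs^2W^2x,$$
$$\chi_sz=\Big(\tfrac12g(W^2z),\ \frac{g(Wz)}{2s},\ \frac{g(z)}{s^2}+s^{1/2}w(z)\Big).$$
Since $g(x)=g(Wx)=0$, we have $\chi_s\iota_s\to I$ as $s\to0$.

Let $\Lambda_\rho$ be the convex cone generated by $(1,\tau,\tau^2)$ for $|\tau|\le\rho$. Let $\Lambda^\rho$ be defined by $c-2\tau b+\tau^2a\ge0$ for $|\tau|\le\rho$. For fixed $\rho$, $|\tau|\le\rho$ and $(a,b,c)=\chi_sz$, we have
$$\iota_s(1,\tau,\tau^2)=e^{s\tau W}x+s^{5/2}y+O(s^3),$$
$$s^2(c-2\tau b+\tau^2a)=g(e^{-s\tau W}z)+s^{5/2}w(z)+O(s^3|z|).$$
Hence $\iota_s\Lambda_\rho\subset\Gamma$ and $\chi_s\Gamma\subset\Lambda^\rho$ for small $s$.

Both $\Lambda_\rho$ and $\Lambda^\rho$ converge to $\Lambda$ as $\rho\to\infty$. Given $0<r<1$, choose $\rho$ with $D_r\Lambda\subset\Lambda_\rho$ and $D_r\Lambda^\rho\subset\Lambda$. Then $\iota_sD_r$ and $D_r\chi_s$ are positive for small $s$, and their composition tends to $D_{r^2}$. Proposition 2.2(i) gives $\gamma(\Gamma)=1$, contradicting (i).

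Thus $\mathfrak g$ contains $I$ and is closed under squaring. By polarization, it contains every polynomial in $V$.

If the minimal polynomial of $V$ had a repeated factor, some polynomial $N\ne0$ in $V$ would satisfy $N^2=0$. Then $x+\tau Nx\in\Gamma$ for all $x\in\Gamma$ and $\tau\in\mathbb R$, which is impossible in a regular cone. So $V$ is semisimple.

If $V$ had eigenvalues $\pm i\beta\ne0$, their real spectral projection $P$ would be a polynomial in $V$. Then both $P=\lim_{\tau\to\infty}e^{\tau(P-I)}$ and $-P=e^{\pi V/\beta}P$ would be positive, which is impossible. Hence $V=0$. ∎

**Lemma 2.2.** *Let $B$ be an operator on $\mathbb E$ with spectrum in $\{|z|\le3/4\}\cup\{|z-1|\le1/20\}$. Let $\varphi$ be holomorphic near $U=\{|z|\le4/5\}\cup\{|z-1|\le1/10\}$ and real on the real axis. Then $\varphi(B)=\sum_{j=0}^da_jB^j$ with real coefficients satisfying $|a_j|\le c\max_U|\varphi|$, where $c$ depends only on $d$.*

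*Proof.* By the Cayley–Hamilton theorem, $(zI-B)^{-1}$ is a polynomial in $B$ of degree at most $d$, with coefficients uniformly bounded for $z\in\operatorname{bd}U$. Apply Cauchy's formula. ∎

## 3. Continuity of the Solution Mapping

In this section we remove the semicontinuity assumptions on the constraints.

**Theorem 3.1.** *Let $X$ be a convex body and $K$ biaffine. Then $\mathcal F$ is continuous on $\mathbb P$. Moreover, $\Omega$ is continuous on $\mathbb P$ if* (A1)–(A3) *hold.*

*Proof.* Upper semicontinuity of $\mathcal F$ follows from Proposition 2.1. To prove lower semicontinuity, fix $p$ and $x\in\mathcal F(p)$.

*Step 1: reduction.* Let $G$ be the face of $X$ containing $x$ in its relative interior. For $(q,z)\in\mathbb P\times G$, extend the segments from $q$ through $p$ and from $z$ through $x$. This expresses $K(p,x)$ as a convex combination of four values of $K$, in which $K(q,z)$ has positive weight. Since $x\in K(p,x)$ and $G$ is a face, $K(q,z)\cap G$ is nonempty. These intersections form a biaffine mapping on $\mathbb P\times G$. The case $G=\{x\}$ is trivial, so we may assume $x\in\operatorname{int}X$.

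Replacing $K$ finitely often by a suitable $K^g$, we may also assume that $x$ lies in the relative interior of $K(p,x)$. These reductions only shrink $\mathcal F$.

Let $L$ be the direction space of $K(p,x)$. The same four-term decomposition shows that the direction space of every $K(q,z)$ lies in $L$, and equals $L$ when $z\in\operatorname{int}X$.

*Step 2: invariant functions.* Take a selection $S_q$ from Proposition 2.1 and put
$$\mathcal H(q)=\{g\in\mathbb E^*:g|_L=0,\ gS_q=g\}.$$
We show that $\dim\mathcal H(q)\ge\dim\mathcal H(p)$.

Let $\phi:X\to\mathcal H(p)^*$ be the evaluation map. Let $Y$ be the set of $z\in X$ for which $\phi(z)$ is an extreme point of $\phi(X)$. Elements of $\mathcal H(p)$ are determined by their values on $Y$.

Since $K(p,z)\subset S_pz+L$, the map $\phi$ equals $\phi(z)$ on $K(p,z)$. In particular, $K(p,z)\subset Y$ for $z\in Y$. Also $S_p$ is a proper convex combination of $S_q$ and some $S_{q'}$, so extremality gives
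$$\phi(S_qz)=\phi(z)\quad(z\in Y,\ q\in\mathbb P).\tag{2}$$

We claim that $\operatorname{co}Y$ meets $\operatorname{int}X$. Otherwise, by separation, the compact convex set
$$\{f\in\Gamma^*:f|_Y=0,\ f(x)=1\}$$
is nonempty. On it, $T_pf(x)\ge1$, and $f\mapsto T_pf/T_pf(x)$ is a continuous self-map. Brouwer's theorem gives $T_pf=\rho f$ with $\rho\ge1$. Comparing maxima over $X$ gives $\rho=1$. So $f$ attains its maximum over $K(p,x)$ at the relative interior point $x$. Hence $f|_L=0$ and $fS_p=T_pf=f$. Thus $f\in\mathcal H(p)$ vanishes on $Y$, so $f=0$. This contradiction proves the claim.

For $g\in\mathcal H(p)$, (2) gives $g\bar S_q=g$ on $Y$. Therefore $g\bar S_q$ is constant on $K(p,z)$ for each $z\in Y$, and by affinity for each $z\in\operatorname{co}Y$. By the claim, it vanishes on $L$. So $g\mapsto g\bar S_q$ maps $\mathcal H(p)$ injectively into $\mathcal H(q)$.

*Step 3: nearby fixed points.* Let $J_q:\mathbb E\to\mathbb E/L$ be induced by $I-S_q$. The annihilator of its range is $\mathcal H(q)$, so $\operatorname{rank}J_q\le\operatorname{rank}J_p$. The rank is therefore constant near $p$, and $\ker J_q$ varies continuously there.

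Since $x\in\ker J_p$, there are $x_q\in X\cap\ker J_q$ with $x_q\to x$ as $q\to p$. The convex sets $K(q,x_q)-x_q$ lie in $L$ and converge to $K(p,x)-x$, which is a neighborhood of $0$ in $L$. So they contain $0$ for $q$ near $p$. That is, $x_q\in\mathcal F(q)$.

*Step 4: the mapping $\Omega$.* Here we follow the argument of [8]. Since $K$ is continuous and $\mathfrak A$ is closed, $\Omega$ has closed graph and is u.s.c.

Let $x\in\Omega(p)$, take $\bar x$ from (A1), and put $x_\theta=(1-\theta)x+\theta\bar x\in\mathcal F(p)$ for $0<\theta<1$. Affinity and (A2) give $\{(p,x_\theta)\}\times K(p,x_\theta)\subset\mathfrak A'$. Choose $x_q\in\mathcal F(q)$ tending to $x_\theta$. By (A3) and compactness, $x_q\in\Omega(q)$ for $q$ near $p$. Since $\theta$ is arbitrary, $\Omega$ is l.s.c. ∎

**Remark 2.** Both openness of $\mathbb P$ and affinity in $p$ are needed. On $X=[0,1]$, take $K(p,x)=\{(1-p)x\}$ for $p\in[0,1)$, or $K(p,x)=\{(1-p^2)x\}$ for $p\in(-1,1)$. In each case $\mathcal F$ is not l.s.c. at $0$.

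**Example 1.** Let $\Sigma$ be any nonempty meagre $F_\sigma$ subset of $\mathbb P=(-1,1)$. We construct a continuous single-valued biaffine $K$ on the Hilbert cube for which $\mathcal F$ fails to be l.s.c. exactly on $\Sigma$.

Write $\Sigma=\bigcup_j\Sigma_j$ with each $\Sigma_j$ nonempty, compact and nowhere dense. Let $\mathbb T$ be the set of integer triples $(j,n,k)$ with $j\ge1$, $n\ge0$ and $\operatorname{dist}(k,n\Sigma_j)\le4n^{3/4}$. Put $X=[0,1]^{\mathbb T}$ and $K(p,x)=\{A_px\}$, where
$$(A_px)(j,n,k)=\tfrac{1+p}2x(j,n+1,k+1)+\tfrac{1-p}2x(j,n+1,k-1)$$
and $x=0$ outside $\mathbb T$.

The largest fixed point is $x^p=\lim_mA_p^m\mathbf1$. Its coordinates are the probabilities that a walk with steps $\pm1$ of mean $p$ never leaves $\mathbb T$. If $p\notin\Sigma_j$, the law of large numbers gives $x^p(j,\cdot,\cdot)=0$. If $p\in\Sigma_j$, Hoeffding's inequality gives
$$x^p(j,0,0)\ge1-2\sum_{n\ge1}e^{-8\sqrt n}>0.$$
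Since $\Sigma_j$ is nowhere dense, $\mathcal F$ is not l.s.c. at any of its points. For $p\notin\Sigma$ we have $\mathcal F(p)=\{0\}$, and $0\in\mathcal F(q)$ for all $q$. So $\mathcal F$ is l.s.c. there.

The exceptional set cannot be nonmeagre, because a u.s.c. mapping with nonempty compact values in a metric space is l.s.c. outside a meagre set [6].

## 4. Lipschitz Continuity of the Solution Mapping

We next obtain an estimate independent of $K$ when $\gamma(X)<1$. We bound the derivative of $R_\lambda(A)$ uniformly in $\lambda$ by crossing the gaps in the spectrum of $I-A$ one at a time.

**Lemma 4.1.** *There is $c_1\ge1$, depending only on $d$, such that $R_\nu(A)R_\lambda(A)\le c_1R_\lambda(A)$ for all $A\in\mathcal S$ and $0<\lambda\le\nu$.*

*Proof.* Write $M=I-A$ and $R_\lambda=R_\lambda(A)$. For $y\in\Gamma$ and $g\in\Gamma^*$, the function $\varphi(z)=g((zI+M)^{-1}y)$ is nonnegative and nonincreasing for $z>0$. Write $\varphi=P_1/P_2$, where $P_2(z)=\det(zI+M)$ and $\deg P_1\le d$.

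The eigenvalues of $M$ have nonnegative real parts. Hence $\lambda|P_2'(\lambda)|\le(d+1)P_2(\lambda)$, and $P_2\le2^{d+1}P_2(\lambda)$ on $[\lambda,2\lambda]$. Thus $0\le P_1\le2^{d+1}P_1(\lambda)$ on this interval. Markov's inequality for polynomials now gives $-\lambda\varphi'(\lambda)\le c_0\varphi(\lambda)$, with $c_0$ depending only on $d$. This means $R_\lambda^2\le c_0R_\lambda$.

If $\nu\le2\lambda$, the result follows from $R_\nu\le2R_\lambda$. Otherwise it follows from the resolvent identity
$$R_\lambda=\varepsilon R_\nu+(1-\varepsilon)R_\nu R_\lambda,\qquad\varepsilon=\lambda/\nu.\tag{3}$$
∎

The geometry of $X$ enters through the next lemma. The normalization at the start of its proof is in the spirit of Benzécri's compactness theorem [4].

**Lemma 4.2.** *For every $d$, $r<1$ and $b>0$ there are $\varepsilon_0\in(0,1/20]$ and $c_2$ with the following property. Let $\gamma(X)\le r$, $x\in\operatorname{int}\Gamma$, $B_\pm\in\mathcal S$, $B=(B_++B_-)/2$ and $0<\varepsilon\le\varepsilon_0$. Assume the following conditions:*

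(i) *every eigenvalue $z$ of $B$ satisfies $|z-1|\le\varepsilon$ or $|z|\le3/4$;*

(ii) *$\|B_\pm\|_x\le b$ and $\|(B-I)\Pi\|_x\le b\varepsilon$, where $\Pi$ is the spectral projection for the first group of eigenvalues.*

*Then $\|\Pi B_+\Pi-\Pi\|_x\le c_2\varepsilon$.*

*Proof.* Suppose to the contrary that there is a sequence of such data with
$$\varepsilon\to0,\qquad\|\Pi B_+\Pi-\Pi\|_x/\varepsilon\to\infty.$$
We suppress the index of the sequence and put $Q=I-\Pi$.

*Step 1: the limit semigroup.* By John's theorem, choose coordinates for each term so that $\|\cdot\|_x$ is uniformly equivalent to the Euclidean norm. The maps $B_\pm$ are bounded, and so is $\Pi$ by Lemma 2.2. Pass to a subsequence along which $x,B_\pm,\Pi$ converge and the sets $\Gamma,\mathcal S$ converge in the Kuratowski sense. Mark the limits by $\infty$.

The cone $\Gamma_\infty$ is solid, because $\Gamma$ contains the $\|\cdot\|_x$-ball of radius $1$ about $x$. It is pointed, because $\|y\|_x\le\|y+y'\|_x$ for $y,y'\in\Gamma$. By Proposition 2.2, $\gamma(\Gamma_\infty)\le r$.

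The set $\mathcal S_\infty$ is a closed convex semigroup of positive maps with spectral radius at most $1$. By Lemma 2.2, $B^kQ=O((4/5)^k)$ uniformly along the sequence. Together with (ii), this gives $\Pi_\infty=\lim_kB_\infty^k\in\mathcal S_\infty$.

Let $Y$ be the range of $\Pi_\infty$. The cone $\Gamma_Y=\Pi_\infty\Gamma_\infty=Y\cap\Gamma_\infty$ is regular in $Y$. Any factorization through $\Gamma_Y$ gives one through $\Gamma_\infty$, so $\gamma(\Gamma_Y)\le r$.

*Step 2: a common scale for all words.* For a word $W$ in $B_+$ and $B_-$, put $L_W=\Pi W\Pi-\Pi$. Regard the entries of all $L_W$ as polynomials in the entries of three independent matrices $B_+,B_-,\Pi$. By Hilbert's basis theorem, the entries coming from a finite set $\mathcal W$ of words generate the same ideal as all of them. Put
$$\mu=\max_{W\in\mathcal W}\|L_W\|.$$
Since the three matrices are bounded, $L_W=O(\mu)$ for every fixed word $W$. Taking $W=B_+$ shows that $\varepsilon=o(\mu)$.

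By a diagonal argument, we may assume that $\mu$ converges and that $L_W/\mu\to V_W$ for every $W$. Then $V_W=\Pi_\infty V_W\Pi_\infty$, and some $V_W$ is nonzero. The sum of the $L_W$ over all words of length $m$ is $2^m(B^m-I)\Pi=O(\varepsilon)$. Therefore
$$\sum_{|W|=m}V_W=0.\tag{4}$$

*Step 3: each $V_W$ generates a semigroup.* We show that
$$e^{\tau V_W}\Pi_\infty\in\mathcal S_\infty\quad(\tau\ge0).\tag{5}$$
If $\mu\to\mu_\infty>0$, then $G=\Pi_\infty+\mu_\infty V_W=\Pi_\infty W_\infty\Pi_\infty$ belongs to $\mathcal S_\infty$. So does $e^{-\tau}\sum_j\tau^jG^j\Pi_\infty/j!=e^{\tau\mu_\infty V_W}\Pi_\infty$, which proves (5).

Now suppose $\mu\to0$. Fix $W$ and $s>1+2\sup\|L_W/\mu\|$, and put $z=1+s\mu$. We may assume $z\le2$. For a large integer $k$, let
$$E=B^kQ,\qquad\widetilde G=(\Pi+E)W(\Pi+E),\qquad N=(zI-EWE)^{-1}.$$
By Lemma 2.2, $E$ is a polynomial in $B$ of degree at most $d$ with coefficients $O((4/5)^k)$. Thus $\|EWE\|\le1/2$ for large $k$. By the Cayley–Hamilton theorem, $N$ is then a polynomial in $EWE$ of degree at most $d$ with bounded coefficients. Consequently
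$$WENEW=\sum a_{W'}W',\qquad a_{W'}=O((4/5)^k),$$
where $W'$ ranges over a finite set of words independent of $k$ and of the term of the sequence.

Since $uW'=u$ for every word and $uE=0$, we have $\sum a_{W'}=0$. It follows that
$$\Pi WENEW\Pi=\sum a_{W'}L_{W'}=O((4/5)^k\mu).$$
The Schur complement of $zI-\widetilde G$ on the range of $\Pi$ is therefore
$$S=s\mu\Pi-L_W-\Pi WENEW\Pi=\mu\big(s\Pi-L_W/\mu+O((4/5)^k)\big).$$
It is invertible on that range for large $k$. Block inversion gives
$$(zI-\widetilde G)^{-1}=(\Pi+NEW\Pi)S^{-1}(\Pi+\Pi WEN)+NQ,$$
and hence
$$s\mu(zI-\widetilde G)^{-1}=s(sI-L_W/\mu)^{-1}\Pi+O((4/5)^k)+O(\mu).\tag{6}$$

For fixed $k$, the map $G=B^kWB^k\in\mathcal S$ differs from $\widetilde G$ by $O(\varepsilon)=o(\mu)$. Since $(zI-\widetilde G)^{-1}=O(1/\mu)$, the map $R_{s\mu}(G)\in\mathcal S$ differs from the left side of (6) by $o(1)$. Pass to the limit along the sequence, and then let $k\to\infty$. We obtain
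$$(I-V_W/s)^{-1}\Pi_\infty\in\mathcal S_\infty$$
for all large $s$. For $\tau>0$, take $s=j/\tau$, raise to the power $j$, and let $j\to\infty$. This proves (5).

*Step 4: conclusion.* By (4), $-V_W$ is a sum of other maps $V_{W'}$. The Lie product formula therefore extends (5) to all real $\tau$. So $e^{\tau V_W}|_Y$ preserves $\Gamma_Y$ and has spectral radius at most $1$ for all real $\tau$. In particular, the eigenvalues of $V_W|_Y$ have real part zero. Proposition 2.3 gives $V_W=0$ for every $W$, contradicting Step 2. ∎

**Proposition 4.1.** *For every $d$ and $r<1$ there is $\kappa\ge1$ with the following property. If $\gamma(X)\le r$, $A\pm\Delta\in\mathcal S$ and $0<\lambda\le1$, then*
$$\pm\lambda^{-1}R_\lambda(A)\Delta R_\lambda(A)\le\kappa R_\lambda(A).$$

*Proof.* Write $R_\lambda=R_\lambda(A)$ and $R'_\lambda=\lambda^{-1}R_\lambda\Delta R_\lambda$. Let $k(\lambda)$ be the least number $k\ge1$ with $\pm R'_\lambda\le kR_\lambda$. We have $\pm\Delta\le A$ and $AR_\lambda\le(1+\lambda)R_\lambda$. By Lemma 4.1, $k(\lambda)$ is finite and $k(1)\le2c_1$.

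Suppose that $\lambda\le\nu\le1$ and that $I-A$ has no eigenvalue with modulus in $(\lambda,\nu)$. We prove
$$k(\lambda)\le c_3k(\nu),\tag{7}$$
with $c_3\ge1$ depending only on $d$ and $r$. The moduli of the eigenvalues divide $[\lambda,1]$ into at most $d+1$ such intervals. So (7) gives the result with $\kappa=2c_1c_3^{d+1}$.

Put
$$\varepsilon=\lambda/\nu,\qquad B=R_\nu,\qquad\Theta=R'_\nu/k(\nu),\qquad H=\varepsilon I+(1-\varepsilon)R_\lambda.$$
Since $u\Delta=0$, we have $B_\pm=B\pm\Theta\in\mathcal S$. By (3),
$$R_\lambda=HB,\qquad H=\varepsilon(I-(1-\varepsilon)B)^{-1},\qquad R'_\lambda=\varepsilon^{-1}k(\nu)H\Theta H.$$

Fix $y\in\operatorname{int}\Gamma$ and put $x=R_\lambda y\in\operatorname{int}\Gamma$. By Lemma 4.1, the maps $B,\Theta,H$ have $\|\cdot\|_x$-norm at most $c_1$. Also $\pm H\Theta B^jy\le B^jx$, so
$$\|H\Theta B^jy\|_x\le c_1^j\quad(j\ge0).\tag{8}$$
To prove (7), it suffices to show $\|H\Theta Hy\|_x=O(\varepsilon)$, with a constant depending only on $d$ and $r$. Since $Hy=\varepsilon y+(1-\varepsilon)x$, inequality (8) reduces this to
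$$\|H\Theta x\|_x=O(\varepsilon).\tag{9}$$
This is immediate if $\varepsilon$ is bounded below. So assume that $\varepsilon$ is small, and in particular at most $1/20$.

The eigenvalues of $B$ are $\nu/(\nu+\alpha)$, where $\operatorname{Re}\alpha\ge0$ and either $|\alpha|\le\lambda$ or $|\alpha|\ge\nu$. They lie within $\varepsilon$ of $1$ in the first case, and have modulus at most $1/\sqrt2$ in the second. Thus condition (i) of Lemma 4.2 holds. By Lemma 2.2, $\|\Pi\|_x$ is bounded.

On the range of $\Pi$, the eigenvalues of $H$ have modulus at least $1/2$. By the Cayley–Hamilton theorem, $H^{-1}$ is bounded on that range. The identity $(1-\varepsilon)(I-B)=\varepsilon(H^{-1}-I)$ now gives condition (ii), with $b$ depending only on $d$. For $\varepsilon\le\varepsilon_0$, Lemma 4.2 therefore gives
$$\|\Pi\Theta\Pi\|_x=\|(\Pi B_+\Pi-\Pi)-(B-I)\Pi\|_x=O(\varepsilon).$$

With $Q=I-\Pi$, Lemma 2.2 also gives $HQ=\varepsilon\sum_{j=0}^da_jB^j$ with bounded coefficients. In the decomposition
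$$H\Theta x=H\Pi\Theta\Pi x+HQ\Theta\Pi x+H\Theta Qx,$$
the first two terms are thus $O(\varepsilon)$. The third equals $\varepsilon\sum_ja_jH\Theta B^{j+1}y$, which is $O(\varepsilon)$ by (8). This proves (9). ∎

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ be a convex body with $\gamma(X)\le r<1$. Then $\omega_X^*(t)\le\kappa t$ for $0<t<1$, where $\kappa$ depends only on $d$ and $r$.*

*Proof.* Let $K$ be biaffine, $x\in\mathcal F(p)$ and $\delta(p,q)\le t<s<1$. Fix $f\in\Gamma^*$ and $0<\lambda\le1$.

We use the standard discounted equation of dynamic programming. The operator $T_p$ is nonexpansive in the supremum norm on $X$, so there is $g\in\mathbb E^*$ with
$$(1+\lambda)g=\lambda f+T_pg.$$
Since $T_pg(x)\ge g(x)$, we have $g(x)\ge f(x)$.

Take a selection $S$ of $K^g$ from Proposition 2.1, and write
$$A_\tau=S_{p+\tau(q-p)/s}=A_0+\tau\Delta\quad(|\tau|\le1).$$
Then $T_pg=gA_0$, so $g=fR_\lambda(A_0)$. For $0\le\tau<1$ we have $A_\tau\pm(1-\tau)\Delta\in\mathcal S$. Proposition 4.1 gives
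$$\frac d{d\tau}R_\lambda(A_\tau)\ge-\frac\kappa{1-\tau}R_\lambda(A_\tau).$$
Integrating, we obtain
$$R_\lambda(A_s)\ge(1-s)^\kappa R_\lambda(A_0).\tag{10}$$

The point $x_\lambda=R_\lambda(A_s)x$ therefore satisfies $f(x_\lambda)\ge(1-s)^\kappa f(x)$. By (1), $\operatorname{dist}_X(x_\lambda,K(q,x_\lambda))\le\lambda$. So its cluster points as $\lambda\to0$ lie in $\mathcal F(q)$. Letting $s\downarrow t$, we find
$$\max_{\mathcal F(q)}f\ge(1-t)^\kappa f(x)\quad\text{for all }f\in\Gamma^*.$$
By separation, $(1-t)^\kappa x$ belongs to the closed convex set $\mathcal F(q)-\Gamma$. Hence $\mathcal F(q)$ meets $(1-\theta)x+\theta X$ for $\theta=1-(1-t)^\kappa\le\kappa t$. ∎

**Proposition 4.2.** *If $X$ is a polytope with $N$ vertices, then $\omega_X^*(t)\le2(N-1)t$.*

*Proof.* It suffices to prove (10) with $\kappa=2(N-1)$. Represent $A_{\pm1}$ by stochastic matrices on the vertices, and interpolate affinely to obtain $P_\tau$. Represent $y\in\operatorname{int}X$ by a strictly positive probability row vector $\xi$. Then $R_\lambda(A_\tau)y$ is the barycenter of the stationary distribution of $(P_\tau+\lambda\mathbf1\xi)/(1+\lambda)$.

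Between $\tau=0$ and $\tau=s$, each entry of this matrix changes by a factor in $[1-s,1+s]$. By the Markov chain tree theorem, stationary probabilities are ratios of homogeneous polynomials of degree $N-1$ in these entries, with nonnegative coefficients; compare [11]. Each is therefore multiplied by at least $((1-s)/(1+s))^{N-1}\ge(1-s)^{2(N-1)}$. ∎

**Theorem 4.2.** *Let PGQVEP be admissible. Assume the following conditions:*

(i) *$\omega_X^*(t)\le\kappa t$ for $0<t<1$, where $\kappa\ge1$;*

(ii) *the problem has margin $\sigma$ at $p$.*

*Then $\operatorname{dist}_X(x,\Omega(q))\le3\kappa\,\delta(p,q)/\sigma$ for all $x\in\Omega(p)$ and $q\in\mathbb P$.*

*Proof.* Take $\eta>\kappa\delta(p,q)$ and put $\theta=2\eta/\sigma$. We bound the distance by $3\eta/\sigma$. Since $\Omega(q)\ne\emptyset$, we may assume $\theta<1$.

Let $\bar x$ be the point in the definition of the margin, and put $x_\theta=(1-\theta)x+\theta\bar x\in\mathcal F(p)$. By (i), there is $x'\in\mathcal F(q)\cap((1-\eta)x_\theta+\eta X)$. Also $q\in(1-\eta)p+\eta\mathbb P$.

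Put $\beta=1-(1-\eta)^2\in[\eta,2\eta]$. By biaffinity, every $y'\in K(q,x')$ admits a representation
$$(q,x',y')=(1-\beta)(1-\theta)(p,x,y)+(1-\beta)\theta(p,\bar x,\bar y)+\beta w,$$
with $y\in K(p,x)$, $\bar y\in K(p,\bar x)$ and $w\in\mathbb P\times X\times X$. The relative weight of $w$ in the last two terms is at most $\beta/\theta\le\sigma$. By (ii) and convexity of $\mathfrak A$, we get $(q,x',y')\in\mathfrak A$. Hence $x'\in\Omega(q)$, and $\|x'-x\|_X\le\theta+\eta\le3\eta/\sigma$. ∎

**Example 2.** Theorem 4.1 is not confined to polytopes. There are strictly convex planar bodies $X$ with $C^1$ boundary, other than ellipses, whose interiors admit a cocompact discrete group of projective automorphisms [7]. The projective orbit of such a body is closed among convex bodies [4]. See [3] for both facts.

If $\gamma(X)=1$, there would be linear isomorphisms $\chi$ with $D_r\Lambda\subset\chi\Gamma_X\subset\Lambda$ and $r$ arbitrarily close to $1$. The disc would then belong to the orbit, which is impossible. So $\gamma(X)<1$, and Theorems 4.1 and 4.2 apply.

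## 5. Lower Bounds for the Modulus of Continuity

All constraint mappings constructed in this section are single-valued, with $\mathbb P=(-1,1)$. Let $\mathbb D\subset\mathbb C$ be the closed unit disc.

**Lemma 5.1.** *Let $0.9\le r<1$. Suppose that there are real affine maps $\iota:\mathbb D\to X$ and $\chi:X\to\mathbb D$ with $\chi\iota(\zeta)=r\zeta$. Then $\omega_X(3\sqrt{1-r})\ge1/10$.*

*Proof.* The maps
$$G_p\zeta=r\big(r+ip\sqrt{1-r^2}\big)\zeta+1-r$$
send $\mathbb D$ into itself, and $K(p,x)=\{\iota G_p\chi x\}$ is biaffine. If $x_p\in\mathcal F(p)$, then $\zeta_p=\chi x_p$ satisfies $\zeta_p=rG_p\zeta_p$. Hence
$$\zeta_p=\frac{r(1-r)}{1-r^3-ipr^2\sqrt{1-r^2}}.$$
Take $q=(1-r^3)/(r^2\sqrt{1-r^2})$. Then $q\le3\sqrt{1-r}<1$, and $\zeta_q=\zeta_0/(1-i)$ with $\zeta_0=r/(1+r+r^2)\ge0.3$. Therefore
$$\|x_q-x_0\|_X\ge\tfrac12|\zeta_q-\zeta_0|=\frac{\zeta_0}{2\sqrt2}>\frac1{10}.$$
∎

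**Theorem 5.1.** *Let $X$ be a convex body with $\gamma(X)>r\ge0.9$. Then some projective image $X'$ of $X$ satisfies $\omega_{X'}(3\sqrt{1-r})\ge1/10$.*

*Proof.* Take positive maps $\iota$ and $\chi=(\chi_0,\chi_1)$ with $\chi\iota=D_{r_1}$ and $r_1>r$. Put $\beta=r/r_1$ and $u'=\chi_0+\eta u$. Choose $\eta>0$ so small that $\beta u'\iota(1,\zeta)\le1$ on $\mathbb D$.

Let $X'=\{z\in\Gamma:u'(z)=1\}$, and let $z_0\in X'$ be the positive multiple of $\iota(1,0)$. Then $\chi_1X'\subset\mathbb D$ and $\chi_1z_0=0$. The affine map
$$\iota'(\zeta)=\beta\iota(1,\zeta)+\big(1-\beta u'\iota(1,\zeta)\big)z_0$$
sends $\mathbb D$ into $X'$, and $\chi_1\iota'(\zeta)=r\zeta$. Apply Lemma 5.1. ∎

**Example 3.** Let $X$ be the regular $N$-gon inscribed in $\mathbb D$, with $N\ge7$. Lemma 5.1 applies with $r=\cos(\pi/N)$, $\iota(\zeta)=r\zeta$ and $\chi$ the inclusion. Here $3\sqrt{1-r}<7/N$. Together with Proposition 4.2, this gives
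$$\frac N{70}\le\sup_{0<t<1}\frac{\omega_X(t)}t\le2(N-1).$$
Thus the order $N$ in Proposition 4.2 is optimal already in the plane.

Under a regularity assumption, there is no need to pass to projective images.

**Theorem 5.2.** *Let $X$ be a convex body. Assume the following conditions:*

(i) *$X$ is not a polytope;*

(ii) *$X$ is semialgebraic or has $C^3$ boundary.*

*Then $\omega_X^*(t)=1$ for all $0<t<1$. Moreover, if $X$ is centrally symmetric, then $\omega_X(t)\ge1/2$ for all $0<t<1$.*

*Proof.* First we find a point $v\in X$ and a $C^3$ submanifold $\mathcal M\subset X$ of positive dimension through $v$ such that:

- $\mathcal M$ contains all extreme points of $X$ near $v$;
- $v$ is a farthest point of $X$ from some point of $\mathbb R^d$.

For a $C^3$ boundary, take $\mathcal M=\operatorname{bd}X$. In the semialgebraic case, the extreme points form an infinite semialgebraic set. By stratification [5], some nonempty relatively open subset of it is a smooth manifold $\mathcal M$ of positive dimension. Every extreme point lies in arbitrarily small slices $\{z\in X:\langle n,z\rangle>a\}$. For large $R$, a point of $X$ farthest from $-Rn$ lies in the given slice, and it is extreme. So $v$ can be chosen in $\mathcal M$.

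Translate so that $v=0$. By the farthest point property, there is a linear function $\ell$ with $c|z|^2\le\ell(z)\le1/2$ on $X$, for some $c>0$. Choose a nonzero vector $\xi$ tangent to $\mathcal M$ at $0$. Then $\ell(\xi)=0$. Extend $\xi$ to a local $C^2$ vector field tangent to $\mathcal M$, and let $V$ be its affine Taylor polynomial at $0$.

For every extreme point $z$ and unit outer normal $n$ at $z$,
$$|\langle n,V(z)\rangle|\le c'\ell(z),$$
with $c'$ independent of $z$ and $n$. Near $0$, this holds because $n$ is orthogonal to $\mathcal M$ at $z$, so the left side is $O(|z|^2)$. Away from $0$, the function $\ell$ is bounded below by a positive constant.

Fix $w\in\operatorname{int}X$, put $\rho=\operatorname{dist}(w,\operatorname{bd}X)$, and define the affine vector field
$$L_{s,\tau}(z)=-z+\ell(z)w+sV(z)+\tau(w-z).$$
Its first two terms equal $(1-\ell(z))(-z)+\ell(z)(w-z)$. So for small $s_0>0$, $|s|\le s_0$ and $\tau>0$,
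$$\langle n,L_{s,\tau}(z)\rangle\le-\rho\ell(z)+c'|s|\ell(z)-\tau\rho\le-\tau\rho.$$
The bound $-\tau\rho$ extends to every boundary point $z$ with unit outer normal $n$, because $z$ is a convex combination of extreme points with that normal. By compactness, for each $\tau>0$ there is $\beta>0$ such that
$$K(p,z)=\{z+\beta L_{s_0p,\tau}(z)\}$$
takes its values in $X$. This mapping is biaffine.

The linear part of $L_{0,0}$ is invertible, since $\ell(w)\ne1$. Decrease $s_0$ if necessary. For $|s|\le s_0$ and small $\tau\ge0$, the field $L_{s,\tau}$ then has a unique zero $x(s,\tau)$, depending smoothly on $(s,\tau)$. It lies in $X$, by Proposition 2.1(iv) and continuity. Moreover $x(0,0)=0$ and $\partial_sx(0,0)=\xi$.

Given $t$, we can thus fix $p$ with $\delta(p,0)\le t$ and $x(s_0p,0)\ne0$. Write $x_p=x(s_0p,\tau)$ and $x_0=x(0,\tau)$. As $\tau\to0$,
$$x_0\to v,\qquad\ell(x_0)\to0,\qquad\lim\ell(x_p)>0.\tag{11}$$
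The inclusion $x_0\in(1-\theta)x_p+\theta X$ implies $\ell(x_0)\ge(1-\theta)\ell(x_p)$. Hence $\omega_X^*(t)=1$.

Now let $X$ be centrally symmetric, and move the origin to its center. Then $\ell$ becomes a positive multiple of $1-g$, where $g$ is linear, $g(v)=1$ and $|g|\le1$ on $X$. Write $K(p,z)=\{M_pz+b_p\}$. By symmetry, $M_pz+ab_p\in X$ whenever $|a|\le1$. So for $0<\alpha<1$,
$$K'(p,z)=\{M_pz+(\alpha+(1-\alpha)g(z))b_p\}$$
is a biaffine mapping into $X$. Since $I-M_p$ is invertible, its only fixed point is
$$x'_p=\frac{\alpha}{\alpha+(1-\alpha)(1-g(x_p))}\,x_p.$$
Let $\tau\to0$ and then $\alpha\to0$. By (11), $x'_0\to v$ and $x'_p\to0$. Therefore $\omega_X(t)\ge\|v\|_X=1/2$. ∎

## 6. Equicontinuity of the Solution Mappings

The upper and lower bounds of Sections 4 and 5 together give the following characterizations.

Fix $\sigma\in(0,1]$. We call $\psi$ a *common modulus* for a class $\mathcal X$ of convex bodies if $\psi(t)\to0$ as $t\to0$ and
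$$\operatorname{dist}_X(x,\Omega(q))\le\psi(\delta(p,q))$$
for every $X\in\mathcal X$, every admissible PGQVEP on $X$ with margin $\sigma$ at $p$, every $x\in\Omega(p)$ and every $q\in\mathbb P$.

**Theorem 6.1.** *Let $\mathcal X$ be a nonempty class of $d$-dimensional convex bodies that is closed under taking projective images. The following statements are equivalent:*

(i) *$\mathcal X$ has a common modulus;*

(ii) *$\mathcal X$ has a linear common modulus;*

(iii) *$\sup_{X\in\mathcal X}\gamma(X)<1$.*

*Proof.* Theorems 4.1 and 4.2 show that (iii) implies (ii), and (ii) clearly implies (i). If (iii) fails, Theorem 5.1 applies with $r$ arbitrarily close to $1$. By Remark 1, (i) then fails. ∎

**Theorem 6.2.** *Let $X$ be a convex body that is semialgebraic or has $C^3$ boundary. The following statements are equivalent:*

(i) *$\omega_X^*(t)\to0$ as $t\to0$;*

(ii) *$\omega_X^*(t)=O(t)$;*

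(iii) *$X$ is a polytope.*

*Moreover, if $X$ is centrally symmetric, they are equivalent to the existence of a common modulus for $\{X\}$.*

*Proof.* Combine Proposition 4.2, Theorems 4.2 and 5.2, and Remark 1. ∎

**Remark 3.** The constant in Theorem 4.1 is obtained by compactness and is not explicit. The lower bounds concern uniformity in $K$; we do not decide whether each individual mapping $\mathcal F$ in Theorem 3.1 is locally Lipschitz. Nor do we claim that $\gamma(X)<1$ is necessary for a common modulus on an arbitrary single body, without its projective images.
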